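# How many false alarms survive the second step of the Filtered Derivative with p-Value method?

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Filtered Derivative with p-Value method selects potential change points with a window of size $A$, then tests each of them on its two adjacent estimated segments. Both steps use the same $n$ observations, and the p-values are not corrected for selection. We determine the actual level of the second step. With the usual first threshold, it is asymptotic to the nominal level $p_2$ if and only if $p_2\gg (A/(n\log^2 n))^{1/3}$, where $p_2$ may decay at any polynomial rate. Below this value, decreasing $p_2$ does not change the order of the error until $p_2$ reaches about $(A/n)^{8/9}$. The cause is a small population of false alarms that come in pairs of opposite sign. We also compute the error exponent for every polynomial level and every exclusion radius of at least one window. The results allow non-Gaussian noise and a growing number of true changes.

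## 1. INTRODUCTION

Long records in physiology, genomics or finance are often segmented in two stages. A fast local statistic proposes change points, and a test decides which ones to keep. A classical local statistic is the Filtered Derivative, also called MOSUM, see Basseville and Nikiforov (1993), Antoch and Hušková (1994) and Eichinger and Kirch (2018).

Bertrand, Fhima and Guillin (2011) built the Filtered Derivative with p-Value method (FDpV) on this statistic. Its second step applies an ordinary two-sample test to the segments on either side of each candidate, at a level such as $10^{-3}$ or $10^{-4}$. Their limit theorems concern the first step. Later work added a false discovery rate procedure (Elmi, 2014) and studied the choice of the parameters (Bertrand and Hadouni, 2015).

The p-values of the second step are computed as if the segments had been fixed in advance. Such p-values are in general invalid, as Jewell et al. (2022) illustrate for binary segmentation. One remedy is to condition on the selection, see Hyun et al. (2021), Jewell et al. (2022) and Carrington and Fearnhead (2023). Another is to control all possible tests simultaneously, see Fang et al. (2020) and Jia et al. (2024). The first changes the p-value. The second applies to FDpV, but at the cost of a factor of about $n/A$ in the level. To our knowledge, the actual level of the uncorrected test has not been determined, even for a fixed nominal level.

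In this paper, we ask what proportion of the false alarms of Step 1 survives Step 2. We show that no correction is needed down to a cube-root level, and that the p-values fail below it. The simultaneous bound has the right exponent only for levels below $(A/n)^2$.

Section 2 describes the method and defines its actual level. Section 3 gives the results for the original algorithm, and Section 4 treats a larger exclusion radius. Section 5 evaluates the main formula on an example. The proofs are collected in Section 6.

## 2. DESCRIPTION OF THE METHOD AND OF ITS ACTUAL LEVEL

#### The model:

We observe $X_i=\mu_i+\sigma\xi_i$ for $1\le i\le n$, where the $\xi_i$ are i.i.d. with a fixed law of mean $0$ and variance $1$. The mean is constant on each $(\tau_j,\tau_{j+1}]$, where $0=\tau_0<\dots<\tau_{K+1}=n$, and jumps by $\delta_j$ at $\tau_j$. The case $K=0$ is allowed.

We write $N=n/A$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The notation $x_n\asymp y_n$ means that $x_n/y_n$ stays between two positive constants.

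#### Step 1: Selection of the candidates

The standardized filtered derivative is
$$Z_k=\frac1{\sigma\sqrt{2A}}\Big(\sum_{i=k+1}^{k+A}X_i-\sum_{i=k-A+1}^{k}X_i\Big),\qquad A\le k\le n-A .$$
Fix a threshold $u$ and an integer exclusion radius $B\ge A$. As long as some remaining $|Z_k|$ exceeds $u$, select a maximizer as a *candidate* and erase all times at distance less than $B$ from it. The original algorithm has $B=A$. It chooses $u$ from a fixed $p_1\in(0,1)$ through
$$\mathbb P_0\big(\max_k|Z_k|>u\big)=p_1,\tag{2.1}$$
where we take $\mathbb P_0$ to be the law with Gaussian noise and no change.

#### Step 2: Test of the candidates

The *neighbours* $k<t<l$ of a candidate $t$ are the adjacent candidates, or the endpoints $0$ and $n$. The candidate *survives* if $|T(k,t,l)|>v$, where
$$T(k,t,l)=\frac{\bar X_{(t,l]}-\bar X_{(k,t]}}{\sigma\sqrt{1/(t-k)+1/(l-t)}},\qquad p_2=2\bar\Phi(v).$$

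#### Assumptions:

All parameters may depend on $n$. The following conditions are in force throughout.

- **(H1)** Either $\xi_1$ is Gaussian and $A\ge\log n$, or $\mathbb E e^{c|\xi_1|}<\infty$ for some $c>0$ and $A/\log^3n\to\infty$.
- **(H2)** $u^2\asymp\log n$, $\;0\le v=O(u)$, and $B/A\to r\in[1,\infty)$.
- **(H3)** $\tau_{j+1}-\tau_j\ge2B$ for all $j$, $\;(K+1)\log^7n=o(N)$, and $\min_j A\delta_j^2/(\sigma^2\log n)\to\infty$.

The condition on $v$ says that $p_2$ is at least a fixed negative power of $n$. The condition on the jumps makes the true changes visible in Step 1, and is void if $K=0$.

#### The actual level:

A time in $[0,n]$ is *null* if its distance to every $\tau_j$, $0\le j\le K+1$, is at least $A$. It is *interior* if these distances are at least $A\log^7n$. A *false alarm* is a candidate at a null time.

Put $L=\lceil\log^3n\rceil$. An interior false alarm is *isolated* if both its neighbours are farther than $LA$, and *clustered* otherwise. Let $F$ be the number of interior false alarms. Let $F_{\rm iso}$ and $F_{\rm cl}$ count the isolated and the clustered ones that survive. The actual level is
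$$\alpha=\alpha_{\rm iso}+\alpha_{\rm cl},\qquad \alpha_{\rm iso}=\frac{\mathbb EF_{\rm iso}}{\mathbb EF},\qquad\alpha_{\rm cl}=\frac{\mathbb EF_{\rm cl}}{\mathbb EF}.$$
We write $\bar\alpha$ for the same ratio taken over all false alarms, interior or not. Such ratios of expectations are the usual way to define a level at random locations, see Schwartzman et al. (2011).

## 3. THEORETICAL RESULTS

We treat the two kinds of false alarms in turn, and then draw the consequences for the choice of $p_2$.

### 3.1 Isolated false alarms

Let $\pi(x)=\mathbb P_0(\max_{A\le k<2A}|Z_k|>x)$.

**Theorem 3.1 (Isolated false alarms have the nominal level).** *We have*
$$\mathbb EF\sim N\pi(u)\asymp Nue^{-u^2/2},\qquad \alpha_{\rm iso}\sim p_2 .$$
*Moreover, with a nonnegative last term,*
$$\bar\alpha=(1+o(1))\,\alpha+O\big((K+1)N^{-1}\log^7n\big).\tag{3.1}$$

For fixed $p_2$, this is akin to the asymptotic independence of sums and maxima (Ho and Hsing, 1996). Here the sums run between random points, and the relative error vanishes at every polynomial level.

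### 3.2 Clustered false alarms

**Theorem 3.2 (Contribution of the clustered false alarms).** *Let $B=A$ and $\varepsilon>0$. If $v\le(\sqrt2-\varepsilon)u$, then*
$$\alpha_{\rm cl}\asymp\Psi(u,v):=\bar\Phi\big(u/\sqrt3\big)\;\bar\Phi\big(\sqrt3\,v-\sqrt{8/3}\;u\big).\tag{3.2}$$
*If $v/u\to\gamma\ge\sqrt2$, then $\alpha_{\rm cl}=p_2\,e^{(1+o(1))u^2/2}$.*

The mechanism is the following. Suppose that three consecutive windows have standardized sums $\frac{\sqrt2\,u}{3}(-1,2,-1)$. Then $Z$ equals $u$ and $-u$ at two times at distance $A$, and neither erases the other. This pattern has probability about $e^{-2u^2/3}$, against $e^{-u^2/2}$ for a single false alarm. Step 2 then compares the middle window with a long quiet segment, and finds $|T|\approx\sqrt{8/9}\,u$.

### 3.3 Choice of the second level

**Corollary 3.1 (Cube-root law).** *Let $B=A\le n^{1-\varepsilon}$ and $K+1\le N^{2/3-\varepsilon}$, and let $u$ be given by (2.1). Put*
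$$p_*=\Big(\frac{A}{n\log^2n}\Big)^{1/3}.$$

1. *$\bar\alpha/p_2\to1$ if and only if $p_2/p_*\to\infty$.*
2. *If $N^{-8/9+\varepsilon}\le p_2\le p_*$, then $\bar\alpha\asymp p_*$. If also $K=0$, the probability that FDpV reports a change is of order $p_*$.*
3. *If $p_2=N^{-b}$, then $\alpha=N^{-I(b)+o(1)}$, where*
$$I(b)=\begin{cases}b,&0\le b\le1/3,\\ 1/3,&1/3\le b\le8/9,\\ 1/3+3\big(\sqrt b-\sqrt{8/9}\big)^2,&8/9\le b\le2,\\ b-1,&b\ge2.\end{cases}$$

One may also lower $u$ and divide the desired error by the expected number of candidates, instead of by the number of possible locations.

**Corollary 3.2 (Bonferroni correction over the candidates only).** *Let $K=0$ and $B=A\le n^{1-\varepsilon}$. Fix $\beta,\alpha_0\in(0,1)$, choose $u$ so that $N\pi(u)=N^\beta$, and take $p_2=\alpha_0N^{-\beta}$. If $\beta<1/4$, the expected number of reported changes tends to $\alpha_0$. If $\beta>1/4$, a change is reported with probability tending to one.*

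**Remark 3.1 (Unknown variance).** The results persist if $\sigma$ is replaced by one estimator in Step 1 and by possibly different ones in Step 2. It suffices that, for every $D$, their relative errors are uniformly $o(1/\log n)$ outside an event of probability $O(n^{-D})$. Indeed, the data enter the proofs only through Lemma 6.1, which then remains true.

## 4. LARGER EXCLUSION RADIUS

Since the harmful pairs are at distance $A$, it is natural to increase $B$. For $s\ge1$, put
$$a_s=\frac2{\sqrt{4-\min(s,2)}},\qquad\rho_s=\frac{a_s}{\sqrt{2s}},\qquad
Q_s(\gamma)=\begin{cases}a_s^2+\dfrac{(\gamma-\rho_sa_s)_+^2}{1-\rho_s^2},&\gamma\le\sqrt{2s},\\[2mm] \gamma^2,&\gamma\ge\sqrt{2s}.\end{cases}$$

**Theorem 4.1 (Error exponent for any radius).** *If $v/u\to\gamma$, then*
$$\alpha_{\rm cl}=\exp\Big\{-\frac{u^2}2\big(Q_r(\gamma)-1+o(1)\big)\Big\}.$$

**Corollary 4.1 (Critical exponent).** *Let $v/u\to\gamma$ and*
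$$b(r)=\begin{cases}r/(4-r),&1\le r\le2,\\ \big(\sqrt{2r}-\sqrt{r-1}\big)^2,&r\ge2.\end{cases}$$
*Then $\alpha/p_2\to1$ if $\gamma^2<b(r)$, and $\alpha/p_2\to\infty$ if $\gamma^2>b(r)$.*

Under (2.1), the critical level is therefore $(A/n)^{b(r)}$. Doubling the radius moves the exponent from $1/3$ to $1$. Further gains are slow, since $b(3)\approx1.07$ and $b(5)\approx1.35$. No fixed ratio $B/A$ gives validity at all polynomial levels.

**Remark 4.1 (A correction valid at all polynomial levels).** Use the threshold $\sqrt{v^2+(1+\varepsilon)u^2}$ for candidates with a neighbour within $LA$, and $v$ for the others. Since $Q_r(\gamma)\ge\gamma^2$, Theorems 3.1 and 4.1 give $\alpha\sim p_2$. The complexity of the algorithm is unchanged.

## 5. NUMERICAL ILLUSTRATION

Take $n=10^5$, the size of a daily heartbeat record, and $A=300$. The continuous-time approximation $\pi(u)\approx3u\varphi(u)$ gives $u\approx4.6$ for $p_1=5\%$. The function $\Psi$ then takes the following values.

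| Nominal level $p_2$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| $10^3\times\Psi(4.6,v)$ | 4.0 | 3.8 | 3.1 | 1.8 | 0.7 |

These numbers are only indicative. They are not simulations, and (3.2) leaves a constant factor undetermined. They suggest that the commonly used levels already lie on the plateau.

## CONCLUSION

The uncorrected p-values of FDpV are asymptotically exact for isolated false alarms. Their failure at small levels comes from pairs one window apart, and a stricter threshold for clustered candidates removes it. We have treated changes in the mean of independent observations, with true changes that Step 1 detects. Changes in the slope, dependent noise and the constant in (3.2) are left open.

## 6. PROOF

We take $\sigma=1$ and $n$ large. The positive constants $c,C$ may change from line to line. By (H2), the rates to be established exceed a fixed negative power of $n$. We therefore fix a large $D$ and omit terms $O(n^{-D})$, which are harmless even after multiplication by $n^4$.

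### Reduction to Gaussian variables

By Komlós, Major and Tusnády (1976, Theorem 1), under an exponential moment one can construct i.i.d. standard normal $e_i$ such that
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}(\xi_i-e_i)\Big|>C\log n+x\Big)\le Ce^{-cx}.$$
In the Gaussian case take $e=\xi$. Extend $(e_i)$ to $\mathbb Z$. Let $G_k$ and $U(k,t,l)$ be the statistics $Z_k$ and $T(k,t,l)$ computed from $e$, and let $M(k,l)=(l-k)^{-1/2}\sum_{k<i\le l}e_i$. Then
$$U(k,t,l)=\sqrt{\tfrac{t-k}{l-k}}\,M(t,l)-\sqrt{\tfrac{l-t}{l-k}}\,M(k,t).\tag{6.1}$$
With $\Lambda(x)=(1-|x|)_+$ and $\Gamma(x)=\Lambda(x)-\frac12\Lambda(x-1)-\frac12\Lambda(x+1)$, we have
$$\operatorname{Cov}(G_0,G_j)=\Gamma(j/A),\qquad\operatorname{Cov}(G_j,M(0,d))=\frac{\Lambda(j/A)-\Lambda((j-d)/A)}{\sqrt{2d/A}}.\tag{6.2}$$

Let $w=C_0\sqrt{\log n}$. Let $\Omega$ be the event that the coupling error is at most $C_0\log n$ and $|M(k,l)|\le w$ for all $0\le k<l\le n$. For large $C_0$, $\mathbb P(\Omega^c)=O(n^{-D})$. On $\Omega$, the statistics $|G|$ and $|U|$ are at most $\sqrt2\,w$.

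Choose $\eta=o(1/u)$ with $\eta\gg w/\sqrt L$ and, in the non-Gaussian case, $\eta\gg\log n/\sqrt A$. This is possible by (H1) and (H2).

**Lemma 6.1.** *On $\Omega$:*

*(a) Every false alarm $t$ has $|G_t|>u-\eta$. Every null time $k$ with $|G_k|>u+\eta$ is at distance less than $B$ from a candidate.*

*(b) Every $\tau_j$ is at distance less than $A$ from a candidate or an endpoint.*

*(c) An interior candidate $t$ with neighbours $k,l$ has $|T(k,t,l)-U(k,t,l)|\le\eta$.*

*(d) If $(t-k)/(l-t)=O(1/L)$, then $|U(k,t,l)|$ and $|M(k,t)|$ differ by at most $\eta$, and symmetrically. If both segments have length at least $LA/2$, moving $k,t,l$ by $O(A)$ changes $U$ by at most $\eta$.*

***Proof of Lemma 6.1.*** If $|Z_k|>u$, Step 1 produces a candidate $t$ with $|t-k|<B$ and $|Z_t|\ge|Z_k|$. At null times $|Z_k-G_k|\le\eta$. This proves (a).

For $1\le j\le K$ and $|k-\tau_j|<B$, the value $Z_k$ is within $2w$ of $\delta_j\sqrt{A/2}\,\Lambda((k-\tau_j)/A)$. By (H3), $|Z_{\tau_j}|>u$. The candidate $t_j$ attached to $\tau_j$ therefore satisfies
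$$|\delta_j|\sqrt{A/2}\,\min(1,|t_j-\tau_j|/A)\le4w .$$
Hence $|t_j-\tau_j|<A$ and $|\delta_j||t_j-\tau_j|\le Cw\sqrt A$. This gives (b).

If a segment adjacent to an interior candidate crosses $\tau_j$, it stops no farther than $t_j$, and its length is at least $A\log^7n$. The resulting bias in $T$ is at most $Cw/\log^{7/2}n=o(\eta)$. The coupling error is also $o(\eta)$, which gives (c). Finally, by (6.1), the errors in (d) are $O(w/\sqrt L)$. ♦

The next lemma is a form of the local conditioning of Pickands (1969). For related results on double extremes, see Ladneva and Piterbarg (2000) and Ievlev and Kriukov (2024).

Put $h=\lceil A/u^2\rceil\asymp A/u^2$. Let $V(\theta)$ be one of the following vectors, with arbitrary fixed signs on its coordinates, where $\theta$ lists its time indices:

- $G_k$;
- $(G_k,G_l)$, with $l-k\ge\varepsilon A$;
- $(G_k,G_l,M(k,l))$, with $l-k\ge A$;
- $(G_k,G_l,U(k,t,l))$, with $t-k\ge A$ and $l-t\ge A$.

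A *cell* $\mathcal C$ is a set of such indices within distance $O(h)$ of one of them, $\theta_0$.

**Lemma 6.2.** *(a) On a cell, $V(\theta)=V(\theta_0)+J_\theta V(\theta_0)+R_\theta$, where $\|J_\theta\|\le C/u^2$, the family $(R_\theta)$ is independent of $V(\theta_0)$, and $\mathbb P(u\max_\theta|R_\theta|>y)\le Ce^{-cy^2}$.*

*(b) For every vector $x$, with coordinatewise inequalities,*
$$\mathbb P\big(\exists\,\theta\in\mathcal C:\ V(\theta)>x-u^{-1}\mathbf 1\big)\le C\,\mathbb P(V(\theta_0)>x)+O(n^{-D}).$$

***Proof of Lemma 6.2.*** The covariance matrix of $V(\theta_0)$ has a uniformly bounded inverse. For the second vector this follows from (6.2). For the last two, each of $G_k$ and $G_l$ uses a whole window that the other coordinates do not use.

Each coordinate of $V(\theta)-V(\theta_0)$ has two parts. The first comes from the change of weights, and combines at most two fixed standard normal variables with coefficients $O(u^{-2})$. The second combines at most three partial sums with coefficients $O(A^{-1/2})$. Each partial sum has $O(h)$ terms and one fixed end.

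The weights in $V(\theta_0)$ are bounded by $A^{-1/2}$, so the covariance of this difference with $V(\theta_0)$ is $O(u^{-2})$. By Lévy's inequality, its maximum over the cell is sub-Gaussian at scale $1/u$. Regression on $V(\theta_0)$ gives (a).

If $|V(\theta_0)|\le4w$, the event in (b) implies $V(\theta_0)>x-z\mathbf 1$, where $z=C/u+\max_\theta|R_\theta|$. Condition on $z$ and translate the Gaussian density by $z\mathbf 1$. This costs a factor at most $\exp(Cwz+Cz^2)$, whose expectation is bounded because $w=O(u)$. ♦

Define the blocks $I_q=[qA,(q+1)A)$ and $Y_q=\max_{k\in I_q}|G_k|$. Families of the $Y_q$ whose indices differ by at least $3$ are independent.

**Lemma 6.3.** *(a) $\pi(u)\asymp u^2\bar\Phi(u)$. (b) $\pi(u\pm3\eta)\sim\pi(u)$. (c) For $q=1,2$, $\mathbb P(Y_0>u-3\eta,\,Y_q>u-3\eta)=o(\pi(u))$.*

***Proof of Lemma 6.3.*** (a) A block is covered by $O(u^2)$ cells, which gives the upper bound. For $0<k<A$, considering $G_0+G_k$ gives
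$$\mathbb P(G_0>u,\,G_k>u)\le\bar\Phi(u)\,e^{-3u^2k/(8A)}.$$
The second moment method on the multiples of $h$ gives the lower bound.

(b) We use an argument of Ylvisaker (1968). The density of $Y_0$ is $\varphi(x)$ times
$$2\sum_{k\in I_0}\mathbb P\big(|G_l|\le x\text{ for all }l\in I_0\mid G_k=x\big).$$
With $\Gamma=\Gamma((l-k)/A)$, each condition reads $-(1+\Gamma)x\le G_l-\Gamma G_k\le(1-\Gamma)x$. The middle terms are independent of $G_k$, so the sum is nondecreasing in $x$. Hence so is $\pi(x)/\bar\Phi(x)$, and
$$1\le\frac{\pi(u-3\eta)}{\pi(u+3\eta)}\le\frac{\bar\Phi(u-3\eta)}{\bar\Phi(u+3\eta)}\to1 .$$

(c) At distances of at least $\varepsilon A$, correlations are bounded away from $\pm1$. By Lemma 6.2, two such exceedances have probability at most $C_\varepsilon u^4e^{-(1+c_\varepsilon)u^2/2}=o(\pi(u))$. Two closer exceedances require one within $\varepsilon A$ of the end of $I_0$. This has probability at most $C(\varepsilon u^2+1)\bar\Phi(u)$, with $C$ independent of $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ♦

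### Proof of Theorem 3.1

Among the blocks with $0\le q\le N$, call *walls* those containing a time that is not null. Redefine $Y_q=\infty$ on walls. The first and last blocks are walls. Put $R=\lceil r\rceil+4$. On $\Omega$, Lemma 6.1 gives two facts:

- A block containing a candidate or an endpoint has $Y_q>u-\eta$.
- If $Y_q>u+\eta$, a candidate or an endpoint lies within $(R-1)A$ of $qA$.

Consider $i<j<m$ with $j-i\ge L/2$, $m-j\ge L/2$ and $I_j$ not a wall. Put $U=U(iA,jA,mA)$ and
$$\begin{aligned}E^+_y&=\{Y_i,Y_j,Y_m>u-y;\ \ Y_q\le u+y\text{ for }i<q<m,\ |q-j|>R\},\\ E^-_y&=\{Y_i,Y_j,Y_m>u+y;\ \ Y_q\le u-y\text{ for }i<q<m,\ q\ne j\}.\end{aligned}$$

**From candidates to blocks.** We work on $\Omega$. Let $t\in I_j$ be an isolated survivor. Let $m$ be the first index beyond $j+R$ such that $Y_m>u+\eta$ or $I_m$ contains the right neighbour of $t$. Define $i$ symmetrically. By the two facts, $E^+_\eta$ holds and the neighbours are within $RA$ of $iA$ and $mA$. Lemma 6.1(c,d) then gives $|U|>v-2\eta$. A block contains at most one candidate, so
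$$\mathbb EF_{\rm iso}\le\sum_{i,j,m}\mathbb P(E^+_\eta,\ |U|>v-2\eta).\tag{6.3}$$

Conversely, let $\sum'$ run over the triples with $I_j$ entirely interior and $j-i,\,m-j\ge2L$. On $E^-_\eta$, the block $I_j$ contains a candidate and the other blocks strictly between $i$ and $m$ contain none. Its neighbours are within $RA$ of $iA$ and $mA$. For given $j$, these events are disjoint. Hence
$$\mathbb EF_{\rm iso}\ge{\sum}'\,\mathbb P(E^-_\eta,\ |U|>v+2\eta),\qquad\mathbb EF\ge{\sum}'\,\mathbb P(E^-_\eta).\tag{6.4}$$

**Decoupling.** We split the noise along the tested contrast, as in conditional inference (Lee et al., 2016). The weights of $U$ are at most $\sqrt{2/(LA)}$, so $|\operatorname{Cov}(G_k,U)|\le2/\sqrt L$. The process $\tilde G_k=G_k-\operatorname{Cov}(G_k,U)\,U$ is independent of $U$. When $|U|\le2w$, it is uniformly within $\eta$ of $G$. In that case, with tildes for the events built from $\tilde G$,
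$$E^+_\eta\subset\tilde E^+_{2\eta}\subset E^+_{3\eta},\qquad E^-_{3\eta}\subset\tilde E^-_{2\eta}\subset E^-_\eta .$$
Since $\eta(v+1)\to0$, we have $\mathbb P(|U|>v\pm2\eta)\sim p_2$. Therefore, uniformly in the triple,
$$\begin{aligned}\mathbb P(E^+_\eta,\,|U|>v-2\eta)&\le(1+o(1))\,p_2\,\mathbb P(E^+_{3\eta}),\\ \mathbb P(E^-_\eta,\,|U|>v+2\eta)&\ge(1-o(1))\,p_2\,\mathbb P(E^-_{3\eta}).\end{aligned}\tag{6.5}$$

**Counting the triples.** Put $u_\pm=u\pm3\eta$ and fix $j$. Keeping only the conditions on the independent blocks $m,m-3,m-6,\dots$ gives
$$\sum_{m>j+R}\mathbb P\big(u_-<Y_m\le u_+;\ Y_q\le u_+\text{ for }j+R<q<m\big)\le\frac{3(\pi(u_-)-\pi(u_+))}{\pi(u_+)}=o(1).\tag{6.6}$$
The same sum with $Y_m>u_+$ equals $1$, since a wall is eventually met. Both statements also hold to the left of $j$. The left conditions, the right conditions and $Y_j$ are independent, so
$$\sum_{i,m}\mathbb P(E^+_{3\eta})\le(1+o(1))\pi(u).$$

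Now let $I_j$ be entirely interior, which is the case for $(1-o(1))N$ indices $j$. If $Y_j>u_+$, one of the events $E^-_{3\eta}$ in $\sum'$ occurs, with two exceptions:

- Another block at distance less than $2L$ has $Y_q>u_-$. By Lemma 6.3, this has probability at most $o(\pi(u))+4L\pi(u_-)^2=o(\pi(u))$.
- On one side, the first block beyond distance $R$ with $Y_q>u_-$ has $Y_q\le u_+$. By (6.6) and independence, this has probability $o(\pi(u))$.

Thus $\sum'\mathbb P(E^-_{3\eta})\ge(1-o(1))N\pi(u)$. Together with (6.3)–(6.5), these bounds give $\mathbb EF_{\rm iso}\sim p_2N\pi(u)$. Also $\mathbb EF\le(N+1)\pi(u-\eta)$, so $\mathbb EF\sim N\pi(u)$.

The false alarms that are not interior lie in $O((K+1)\log^7n)$ blocks. Each such block contains one with probability at most $\pi(u-\eta)$. This proves (3.1). ■

## PROOF FOR CLUSTERED FALSE ALARMS

For $d\ge A$ and $s=d/A$, formula (6.2) gives
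$$G_0-G_d=\frac{2W}{a_s},\qquad G_0+G_d=\sqrt{\min(s,2)}\;W',\qquad M(0,d)=\rho_sW+\sqrt{1-\rho_s^2}\;W'',\tag{6.7}$$
where $W,W',W''$ are independent standard normal variables. The function $a_s$ is nondecreasing, $\rho_s$ is decreasing, and $\rho_s^2\le2/3$. Put
$$y_s=\frac{v-\rho_sa_su}{\sqrt{1-\rho_s^2}},\qquad\psi(s)=\varphi(a_su)\,\bar\Phi(y_s).$$
We prove one lower bound and one upper bound, from which both theorems follow.

**Lemma 6.4.** *Let $d_0=\max\big(B,\lceil A(v+1)^2/(2u^2)\rceil\big)$. There are an integer $d=d_0+O(h)$, with $d\ge d_0$, and a nonnegative integer random variable $S$ such that*
$$S\le F_{\rm cl}\ \text{ on }\Omega,\qquad\mathbb ES\ge cN\psi(d/A),\qquad\operatorname{Var}S\le2\,\mathbb ES .$$

***Proof of Lemma 6.4.*** We choose a large integer $\kappa$, and afterwards a large constant $\kappa'$. Put $g=\kappa h$, $d=d_0+g$ and $s=d/A$, which is bounded. Put $y^*=\max(v,\rho_sa_su)$. The choice of $d_0$ ensures that $y^*+1\le\sqrt{2s}\,u=a_su/\rho_s$.

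Let $V=(G_k,-G_{k+d},M(k,k+d))$, and let $\mathcal B_k$ be the event
$$V\in[u+1/u,\;u+2/u]^2\times[y^*+\kappa'/u,\;y^*+1].$$
On this square, the density of the first two coordinates is of order $\varphi(a_su)$. Given them, the third is normal with mean $\rho_sa_su+O(1/u)$ and variance $1-\rho_s^2$. Hence
$$\mathbb P(\mathcal B_k)\ge cu^{-2}\psi(s).\tag{6.8}$$
We show that, given $\mathcal B_k$, Step 1 selects such a pair with probability at least $1/2$.

**The conditional mean.** Condition on $V=(u,u,y)$, with $\rho_sa_su\le y\le a_su/\rho_s$. By (6.2) and (6.7), the mean of $G_{k+j}$ is $f(j/A)$, where $f$ is a combination of
$$f_1(x)=\Gamma(x)-\Gamma(x-s)\qquad\text{and}\qquad f_2(x)=\Lambda(x)-\Lambda(x-s).$$
The coefficients are positive multiples of $a_su-\rho_sy$ and $y-\rho_sa_su$, so they are nonnegative. Also $f(0)=u$.

We claim that $f_i(x)\le f_i(0)\big(1-\frac13\min(|x|,1)\big)$. For $f_2$, this follows from $f_2\le\Lambda$. For $f_1$, consider the function $z\mapsto\min\big(\frac12,(1-|z|/2)_+\big)$. It dominates $-\Gamma$ and equals it for $|z|\ge1$. It is $\frac12$-Lipschitz with values in $[0,\frac12]$. Hence
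$$-\Gamma(x-s)\le-\Gamma(s)+\tfrac12\min(|x|,1).$$
The claim follows, because $\Gamma(x)\le1-\min(|x|,1)$ and $f_1(0)\le3/2$.

Put $\Delta_j=\min(1,|j|/A,|j-d|/A)$. Since $f(s-x)=-f(x)$, we obtain on $\mathcal B_k$
$$\big|\mathbb E[G_{k+j}\mid V]\big|\le u-u\Delta_j/3+C/u,\tag{6.9}$$
with $C$ independent of $\kappa$ and $\kappa'$.

**The fluctuations.** The residuals $G_{k+j}-\mathbb E[G_{k+j}\mid V]$ are independent of $V$, so we may bound them without conditioning. We require that
$$\big|G_{k+j}-\mathbb E[G_{k+j}\mid V]\big|\le u\Delta_j/6\quad\text{whenever }|j|\le LA,\ |j|>g,\ |j-d|>g.\tag{6.10}$$
For $|j|\le A$, the residual equals $G_{k+j}-G_k+O(|V||j|/A)$. On each side of $0$, the first term is a Gaussian random walk with step variance $3/A$. By the exponential martingale inequality, its modulus exceeds $u|j|/(12A)$ for some $|j|>g$ with probability at most $Ce^{-c\kappa}$. The same holds around $d$.

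For the remaining $j$, the residual is $G_{k+j}+O(|V|)$. The probability that one of these $|G_{k+j}|$ exceeds $u/12$ is at most $(2L+1)\pi(u/12)$, which tends to zero by Lemma 6.3(a) applied at $u/12$. Since $|V|=O_{\mathbb P}(1)$, condition (6.10) has probability at least $3/4$ for large $\kappa$.

Next apply Lemma 6.2(a) to the cell $|t-k|\le g$, $|t'-k-d|\le g$, $t'-t\ge A$. With probability at least $3/4$, its residuals are at most $C_\kappa/u$. Let $\mathcal P_k$ be the intersection of this event, (6.10) and $\mathcal B_k$. By independence, $\mathbb P(\mathcal P_k)\ge\mathbb P(\mathcal B_k)/2$.

For large $\kappa$ and then large $\kappa'$, the following hold on $\mathcal P_k$:

- By (6.9) and (6.10), $|G|\le u-1/u$ within distance $LA$ of $k$, except in the two zones of radius $g$ around $k$ and $k+d$.
- $M(t,t')\ge v+1/u$ throughout the cell.

Let $k$ be at distance at least $2A\log^7n$ from every $\tau_j$. As $d-g\ge B>2g$, Lemma 6.1(a) shows that on $\mathcal P_k\cap\Omega$ each zone contains exactly one candidate. There is no other candidate within $LA$ of $k$. By Lemma 6.1(c,d), the first of the two is a clustered survivor.

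**The count.** Let $S=\sum_k\mathbf 1_{\mathcal P_k}$, summed over such $k$ that are multiples of $2g+1$. Different $k$ give different survivors. There are $\asymp Nu^2$ terms, so (6.8) gives the bound on $\mathbb ES$.

For $0<|k-k'|\le LA/2$, the events $\mathcal P_k$ and $\mathcal P_{k'}$ are disjoint, since $k'$ and $k'+d$ cannot both lie in the two zones. For $|k-k'|>3LA$, they are independent. In between, $\mathcal B_k$ and $\mathcal B_{k'}$ are independent, so $\mathbb P(\mathcal P_k\cap\mathcal P_{k'})\le2\,\mathbb P(\mathcal P_k)\bar\Phi(u)$. Thus $\operatorname{Var}S\le\mathbb ES\,(1+CLu^2\bar\Phi(u))\le2\,\mathbb ES$. ♦

**Lemma 6.5.** *Let $d$ range over $B,B+h,B+2h,\dots$ up to $LA$, and take the maximum over $t-k\ge B$, $l-t\ge B$. Then*
$$\begin{aligned}\mathbb EF_{\rm cl}\le{}&CNu^2\sum_d\mathbb P\big(|G_0|>u,\,|G_d|>u,\,|M(0,d)|>v\big)\\&+Nu^C\max\mathbb P\big(|G_k|>u,\,|G_l|>u,\,|U(k,t,l)|>v\big).\end{aligned}\tag{6.11}$$
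*Each probability in (6.11) is at most $8\exp\{-\frac{u^2}2Q_{B/A}(v/u)\}$.*

***Proof of Lemma 6.5.*** A clustered survivor has a neighbour within $LA$. Suppose first that its other neighbour is farther than $L^2A$. By Lemma 6.1, the short segment $(k,l]$ has $|G_k|,|G_l|>u-\eta$ and $|M(k,l)|>v-2\eta$. Divide the values of $(k,l-k)$ into squares of side $h$. Each square accounts for at most two survivors. Lemma 6.2(b) gives the first term.

Otherwise both neighbours are within $L^2A=o(A\log^7n)$, so they are false alarms. These triples are covered by $Nu^C$ cells, which gives the second term.

For the last statement, put $s_0=B/A$ and observe that
$$Q_s(\gamma)=\max_{\lambda,\nu\ge0}\big\{2\lambda a_s+2\nu\gamma-\lambda^2-\nu^2-2\rho_s\lambda\nu\big\}.$$
Let $W_1,W_2$ be jointly Gaussian standard variables with correlation at most $\rho_{s_0}$. Chernoff's bound gives
$$\mathbb P(W_1>a_{s_0}u,\,W_2>v)\le\exp\{-\tfrac{u^2}2Q_{s_0}(v/u)\}.$$
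Fix the signs of the three variables. Take for $W_1$ the standardized sum of the first two, and for $W_2$ the third. There are three cases.

- For a pair of opposite signs, $W_1>a_su\ge a_{s_0}u$, and the correlation is $\pm\rho_s\le\rho_{s_0}$.
- For a pair of equal signs, $W_1>\sqrt2\,u\ge a_{s_0}u$, and the correlation is $0$.
- For a triple, $G_k$ and $G_l$ are independent, so $W_1>\sqrt2\,u$. Moreover
$$|\operatorname{Cov}(G_k,U)|+|\operatorname{Cov}(G_l,U)|=\sqrt{\frac A2\Big(\frac1{t-k}+\frac1{l-t}\Big)}\le\frac1{\sqrt{s_0}},$$
so the correlation is at most $1/\sqrt{2s_0}\le\rho_{s_0}$. ♦

### Proof of Theorem 4.1

Lemma 6.5 gives $\mathbb EF_{\rm cl}\le N\exp\{-\frac{u^2}2(Q_r(\gamma)+o(1))\}$. In Lemma 6.4, $d/A$ tends to $s=\max(r,\gamma^2/2)$, so $\psi(d/A)=\exp\{-\frac{u^2}2(Q_s(\gamma)+o(1))\}$. We have $Q_s(\gamma)=Q_r(\gamma)$, since both equal $\gamma^2$ when $s>r$. The two bounds match, and we divide by $\mathbb EF$. ■

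### Proof of Theorem 3.2

The second statement is a case of Theorem 4.1. For the first, let $B=A$ and $v\le(\sqrt2-\varepsilon)u$.

In (6.11), the triples, the pairs of equal signs and the pairs with $d\ge2A$ all require $W_1>\sqrt2\,u$. Together they contribute at most $Nu^Ce^{-u^2}$. This is $o(N\psi(1))$, because $Q_1(\sqrt2-\varepsilon)<2$.

Now let $1\le s\le2$. By (6.7), the event $\{G_0>u,\,G_d<-u\}$ is $\{W>a_su+|W'|\sqrt{s/(4-s)}\}$. Given $W>0$, the event $M<-v$ is less likely than $M>v$. Hence
$$\mathbb P(G_0>u,\,G_d<-u,\,|M(0,d)|>v)\le C\int_0^\infty x\,\varphi(a_su+x)\,\bar\Phi\Big(y_s-\frac{\rho_sx}{\sqrt{1-\rho_s^2}}\Big)dx.\tag{6.12}$$
The normal hazard rate $H=\varphi/\bar\Phi$ is increasing and satisfies $H(y)\le y_++1$. Consequently
$$a_su-\frac{\rho_sH(y_s)}{\sqrt{1-\rho_s^2}}\ge cu.\tag{6.13}$$
This is clear if $y_s\le0$. Otherwise, the left side is at least $\rho_s(\sqrt{2s}\,u-v)/(1-\rho_s^2)-C$.

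The integrand in (6.12) is therefore at most $x\psi(s)e^{-cux}$, and the integral is $O(u^{-2}\psi(s))$.

It remains to sum over $d$. Differentiating in $s$, and using $\rho_s'\le0$ and $\rho_sv\le a_su$, we get
$$y_s'=-\frac{\rho_sa_s'u}{\sqrt{1-\rho_s^2}}+\rho_s'\,\frac{\rho_sv-a_su}{(1-\rho_s^2)^{3/2}}\ \ge\ -\frac{\rho_sa_s'u}{\sqrt{1-\rho_s^2}}.$$
Now $(\log\psi)'=-a_sa_s'u^2-H(y_s)y_s'$ and $a_s'\ge3^{-3/2}$. So (6.13) gives
$$-Cu^2\le(\log\psi)'(s)\le-cu^2,\qquad1<s<2.\tag{6.14}$$
The sum in (6.11) is thus dominated by a geometric series, and $\mathbb EF_{\rm cl}\le CN\psi(1)$.

In Lemma 6.4 we have $d/A=1+O(u^{-2})$, so (6.14) also gives $\mathbb ES\ge cN\psi(1)$. Finally, $a_1^2=4/3$ and $y_1=\sqrt3\,v-\sqrt{8/3}\,u$. Hence
$$\alpha_{\rm cl}\asymp\frac{\psi(1)}{\pi(u)}\asymp u^{-1}e^{-u^2/6}\,\bar\Phi(y_1)\asymp\Psi(u,v).\qquad■$$

### Proof of Corollary 4.1

By Theorems 3.1 and 4.1, it suffices to compare $Q_r(\gamma)-\gamma^2$ with $1$. This function equals $a_r^2-\gamma^2$ up to $\rho_ra_r$, then $(a_r-\rho_r\gamma)^2/(1-\rho_r^2)$ up to $\sqrt{2r}$, and then $0$. It decreases strictly until it vanishes.

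Its value $a_r^2(1-\rho_r^2)$ at the first junction is at most $1$ exactly when $r\le2$. The crossing of $1$ therefore occurs at $\gamma^2=a_r^2-1$ if $r\le2$, and at $\gamma=(a_r-\sqrt{1-\rho_r^2})/\rho_r$ if $r\ge2$. In both cases $\gamma^2=b(r)$. ■

### Proof of Corollary 3.1

A union bound and the independence of every third block give
$$p_1\le N\pi(u),\qquad1-p_1\le(1-\pi(u))^{\lfloor(N-2)/3\rfloor}.$$
Hence $N\pi(u)\asymp1$. Lemma 6.3(a) holds at any threshold of order $\sqrt{\log n}$, and $\pi$ is monotone. It follows that $u^2\sim2\log N$ and $e^{-u^2/2}\asymp(Nu)^{-1}$. Thus
$$\bar\Phi(u/\sqrt3)\asymp N^{-1/3}u^{-4/3}\asymp p_*.$$
The last term of (3.1) is $o(p_*)$.

Passing to subsequences, we may suppose that $v/u\to\gamma$. If $\gamma^2<8/9$, Theorems 3.1 and 3.2 show that $\bar\alpha$ is $(1+o(1))p_2$ plus a positive term of exact order $p_*$. If $\gamma^2\ge8/9$, then $p_2=o(p_*)$, and $\bar\alpha/p_2\to\infty$ by Corollary 4.1. This proves part 1 and the first claim of part 2.

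For the second claim of part 2, the upper bound is Markov's inequality. The lower bound follows from Lemma 6.4, since
$$\mathbb P(S\ge1)\ge\frac{\mathbb ES}{\mathbb ES+2}.\tag{6.15}$$
Part 3 follows from Theorems 3.1 and 4.1, which give $I(b)=\min\big(b,\,Q_1(\sqrt b)-1\big)$. ■

### Proof of Corollary 3.2

Here $u^2\sim2(1-\beta)\log N$ and $\gamma^2=\beta/(1-\beta)$. Thus $\gamma^2<1/3$ exactly when $\beta<1/4$. In that case $\alpha\sim p_2$, so the expected number of interior survivors tends to $\alpha_0$. The expected number of other false alarms is $O(\pi(u)\log^7n)=o(1)$.

If $\beta>1/4$, then $Q_1(\gamma)<1+\gamma^2=1/(1-\beta)$. As in the proof of Theorem 4.1,
$$\mathbb ES\ge N^{1-(1-\beta)Q_1(\gamma)+o(1)}\to\infty,$$
and (6.15) concludes. ■

## REFERENCES

Antoch, J. and Hušková, M. (1994). Procedures for the detection of multiple changes in series of independent observations. In *Asymptotic Statistics (Prague, 1993)*, 3–20. Physica, Heidelberg.

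Basseville, M. and Nikiforov, I. V. (1993). *Detection of Abrupt Changes: Theory and Application*. Prentice Hall.

Bertrand, P. R., Fhima, M. and Guillin, A. (2011). Off-line detection of multiple change points by the Filtered Derivative with p-Value method. *Sequential Analysis*, 30:172–207. arXiv:1003.4148.

Bertrand, P. R. and Hadouni, D. (2015). Change point detection by Filtered Derivative with p-Value: choice of the extra-parameters. hal-01240885.

Carrington, R. and Fearnhead, P. (2023). Improving power by conditioning on less in post-selection inference for changepoints. arXiv:2301.05636.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli*, 24:526–564.

Fang, X., Li, J. and Siegmund, D. (2020). Segmentation and estimation of change-point models: false positive control and confidence regions. *Ann. Statist.*, 48:1615–1647.

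Ho, H.-C. and Hsing, T. (1996). On the asymptotic joint distribution of the sum and maximum of stationary normal random variables. *J. Appl. Probab.*, 33:138–145.

Hyun, S., Lin, K. Z., G'Sell, M. and Tibshirani, R. J. (2021). Post-selection inference for changepoint detection algorithms with application to copy number variation data. *Biometrics*, 77:1037–1049.

Ievlev, P. and Kriukov, N. (2024). Extremes of vector-valued locally additive Gaussian fields with application to double crossing probabilities. arXiv:2401.05527.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *J. R. Stat. Soc. B*, 84:1082–1104.

Jia, Y., Liu, J., Wang, G., Wang, Z. and Zou, C. (2024). TUNE: algorithm-agnostic inference after changepoint detection. arXiv:2409.15676.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34:33–58.

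Ladneva, A. and Piterbarg, V. (2000). On double extremes of Gaussian stationary processes. EURANDOM Report 2000-027.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.*, 44:907–927.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 145:51–73.

Schwartzman, A., Gavrilov, Y. and Adler, R. J. (2011). Multiple testing of local maxima for detection of peaks in 1D. *Ann. Statist.*, 39:3290–3319.

Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.*, 39:261–262.
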